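# Event Triggering with a Dwell Time: A Small-Delay Test for Enforceable IQCs and a Bode-Type Law for the Robustness Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which frequency-domain constraints a causal trigger can impose on an ideal sampler and hold when events must be at least $\tau>0$ apart, and what this dwell time costs. We first consider a rational integral quadratic constraint (IQC) between an $m$-channel signal and its held value, concave in the held value at infinite frequency. For $m\neq2$, it can be strictly enforced with a positive dwell time, together with arbitrarily accurate low-frequency tracking, if and only if all sufficiently small time delays satisfy it strictly. For $m=2$ this test is sufficient, and it is necessary when the cross term is symmetric at infinite frequency. We then consider an unstable SISO plant without imaginary-axis poles, its optimal controller for additive uncertainty, and one sampler at the sensor. Against $\mathcal L_2$-gain bounded, possibly nonlinear uncertainties, the best margin over all causal triggers is $\eta_0\big(1-(4p\tau)^{1/3}+o(\tau^{1/3})\big)$ as $\tau\to0$. Here $\eta_0$ is the analog margin and $p$ is the sum of the unstable poles.

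## 1 Introduction

An event-triggered controller transmits a sample only when a rule evaluated on the measured signal calls for one [2], [3]. To run on a digital link, the rule must leave a fixed time between transmissions, called the dwell time. Excluding Zeno behavior does not provide such a bound, and arbitrarily small disturbances can destroy it [4].

Zhang and Li [1] connected event triggering with frequency-domain robust control. They treat the sampler as an operator that satisfies an IQC [5] up to a constant defect, and they design the trigger to enforce that IQC. They ask how general the IQC can be, and construct triggers for a small-gain class. Their proof of Zeno-freeness depends on the realization of the uncertainty and on the trajectory, so it gives no uniform dwell time.

Other approaches obtain a dwell time by restricting the signals or changing the sampler. The estimates of [6] involve the derivative of the measurement noise. The performance index of [7] contains sampled values of the noise. In [8], practical stability is obtained from a known noise amplitude. The IQC analysis of [9] treats sampling sequences with bounded intervals and uses an anti-aliasing filter. Limits on performance are known for freely designed samplers and holds [10] and in discrete time [11]. To our knowledge, none of these works determines which IQCs can be enforced on raw samples with a dwell time, or how much margin must be lost.

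Two difficulties arise. Ideal sampling at prescribed instants is unbounded on $\mathcal L_2$ [12], so fast periodic sampling is not available as a fallback. Also, a converse must defeat every causal trigger, including those with nonlinear rules and unlimited memory.

Our first contribution, Theorem 1, characterizes the enforceable IQCs. It concerns multipliers that are concave in the held value at infinite frequency, and triggers that track the signal accurately at low frequencies. Enforceability is equivalent to validity of the IQC for small delays, and also to a frequency sweep together with one linear matrix inequality (LMI). Necessity is left open only for two channels with a nonsymmetric cross term. The small-gain IQCs of [1] fail this test.

Our second contribution, Theorem 2, gives the exact leading-order cost of the dwell time. It concerns optimally robust SISO loops with a sampled sensor and no imaginary-axis plant poles. Against all gain-bounded additive uncertainties, the best trigger loses asymptotically the fraction $(4p\tau)^{1/3}$ of the margin. As in Bode's sensitivity integral [13], the plant enters only through the sum of its unstable poles.

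The trigger we construct combines three familiar ideas: a waiting time [6], [7], the accumulated error of sigma-delta modulation [14], and switching when a quadratic function decreases [15].

Section 2 collects preliminaries and Section 3 formulates the problems. Section 4 characterizes the enforceable IQCs, and Section 5 proves the law for the margin. Section 6 gives an example and Section 7 concludes.

## 2 Mathematical Preliminaries

### 2.1 Signals and Multipliers

A *signal* is a piecewise continuous, right-continuous function on $[0,\infty)$. Its $\mathcal L_2$ norms on $[0,T]$ and $[0,\infty)$ are $\|\cdot\|_T$ and $\|\cdot\|$. A subscript $M$ indicates the vector norm $|v|_M^2=v^\top Mv$. We write $a_+=\max\{a,0\}$, and $C$ denotes constants that may change from line to line.

A *multiplier* is a proper real-rational matrix $\Pi$, Hermitian and bounded on the imaginary axis, with $m\times m$ blocks $\Pi_{11},\Pi_{12},\Pi_{21},\Pi_{22}$. For $v,\hat v\in\mathcal L_2$, let
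$$\sigma_\Pi(v,\hat v)=\frac1{2\pi}\int_{-\infty}^{\infty}\begin{bmatrix}v(j\omega)\\ \hat v(j\omega)\end{bmatrix}^*\Pi(j\omega)\begin{bmatrix}v(j\omega)\\ \hat v(j\omega)\end{bmatrix}d\omega .$$
For a $2m\times 2m$ matrix $Q$ and $\lambda\in\mathbb C$, let
$$Q[\lambda]=\begin{bmatrix}I\\ \lambda I\end{bmatrix}^*Q\begin{bmatrix}I\\ \lambda I\end{bmatrix}.$$

### 2.2 Matrix Inequalities

The first lemma is the discrete-time Kalman–Yakubovich–Popov lemma for a unit delay.

**Lemma 1** [16]. *A real symmetric $Q$ satisfies $Q[\lambda]>0$ for all $|\lambda|=1$ if and only if $Q>\operatorname{diag}(M,-M)$ for some real symmetric $M$.*

The second is a form of Finsler's lemma.

**Lemma 2.** *Let $N_\omega(a,\epsilon)$ be a Hermitian form, continuous in $\omega\in\mathbb R\cup\{\infty\}$. Suppose that it is positive definite at $\omega=\infty$, and positive definite on the subspace $\epsilon=0$ at each finite $\omega$. Then for some $\Lambda,c>0$ and all $\omega$,*
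$$N_\omega(a,\epsilon)+\frac{\Lambda|\epsilon|^2}{1+\omega^2}\ge c\,(|a|^2+|\epsilon|^2).$$

*Proof.* The product of $\mathbb R\cup\{\infty\}$ with the unit sphere is compact. The open subsets on which the left side is positive increase with $\Lambda$ and cover it. Hence one of them is the whole product. $\square$

## 3 Problem Formulation

### 3.1 Feedback Loop Structure

As in [1], the plant $P_0$ and the controller $K$ are
$$\begin{aligned}\dot x_p&=Ax_p+B\hat u, & y&=C_px_p+d,\\ \dot x_k&=A_kx_k+B_k\hat y, & u&=C_kx_k+D_k\hat y,\end{aligned}\tag{1}$$
where hats denote held values. The uncertainty produces $d$ from a signal $z$. In the additive case $z=\hat u$, and in the multiplicative case $z=C_px_p$. We assume that the analog loop, with $\hat y=y$ and $\hat u=u$, is exponentially stable. Its transfer matrix from $d$ to $z$ is $T_{zd}$.

### 3.2 Event-Triggered Mechanism

**Definition 1.** A *trigger with dwell time $\tau$* assigns to each signal $v$ a finite or infinite sequence $0\le t_1<t_2<\cdots$ with $t_{n+1}-t_n\ge\tau$. The events in $[0,t]$ must be determined by $v$ on $[0,t]$. The held value $\hat v$ is zero before $t_1$ and equals the most recent sample $v(t_n)$ afterwards.

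The sampling error $\epsilon$ and its low-frequency part $e$ are defined by
$$\epsilon=\hat v-v,\qquad \dot e=-e+\epsilon,\qquad e(0)=0.\tag{2}$$

### 3.3 Control Objectives

**Definition 2.** A multiplier $\Pi$ is *enforceable* if there is $c>0$ with the following property. For every $g>0$ there are a trigger with a positive dwell time and a defect $\beta\ge0$ such that every signal $v\in\mathcal L_2$ gives $\hat v\in\mathcal L_2$ and
$$\sigma_\Pi(v,\hat v)+\beta\ge c\|v\|^2,\qquad \|e\|\le g\|v\|+\beta.\tag{3}$$

The second inequality says that the sampler emulates the analog link. It excludes, for example, satisfying an IQC by never transmitting.

**Definition 3.** The loop (1) *tolerates* $\eta$ if all its signals are in $\mathcal L_2$ along every solution, from any initial state, that satisfies
$$\|d\|_T\le\eta\|z\|_T+\beta\quad\text{for some }\beta\text{ and all }T.\tag{4}$$

Condition (4) covers the uncertainties in $\mathcal{RH}_\infty$ of norm at most $\eta$, as well as nonlinear and time-varying ones.

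## 4 Enforceable IQCs

### 4.1 A Trigger with an Offset

Let $k>0$, and let $\zeta$ be a continuous offset, generated causally, with
$$\dot\zeta=k\epsilon+r,\qquad \rho=v+\zeta,\qquad\hat\rho=\hat v+\zeta,\qquad b=2\sqrt{k\tau}.\tag{5}$$
Here $r$ is a remainder. Between events $\dot{\hat\rho}=k(\hat\rho-\rho)+r$, and at an event $\hat\rho$ is reset to $\rho$. With $t_0=-\tau$, consider the rule
$$t_{n+1}=\inf\big\{t\ge t_n+\tau:\ |\hat\rho(t^-)|^2>(1+b)|\rho(t)|^2\big\}.\tag{6}$$
In this subsection $|\cdot|$ may be any norm $|\cdot|_M$ with $M>0$.

**Lemma 3.** *If $b\le1/3$, rule (6) gives, for all $T$,*
$$(1-b)\|\hat\rho\|_T^2\le(1+b)\|\rho\|_T^2+\frac bk\big(\|\hat\rho\|_T\|r\|_T+|\zeta(0)|^2\big).\tag{7}$$

*Proof.* On $[t_n,t_{n+1})$, let $w=\tau/b+(t_n+\tau-t)_+$ and $V=w|\hat\rho|^2$. An event multiplies $w$ by $1+b$. By right-continuity, the non-strict form of the inequality in (6) holds at the event, so $V$ does not increase there. Between events,
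$$\dot V\le\dot w|\hat\rho|^2+kw\big(3|\hat\rho|^2+|\rho|^2\big)+2w|\hat\rho||r|.$$
For $t<t_n+\tau$ we have $\dot w=-1$ and $kw\le b(1+b)/4\le b/3$. Afterwards we have $\dot w=0$, $kw=b/4$ and $|\hat\rho|^2\le(1+b)|\rho|^2$. In both cases,
$$\dot V+(1-b)|\hat\rho|^2\le(1+b)|\rho|^2+(b/k)|\hat\rho||r|.$$
Integration gives (7). $\square$

**Lemma 4.** *Let $\delta=\tau^{1/3}\le1/4$, $k=1/(16\delta)$ and $\zeta=ke$. Then rule (6) gives, for every signal $v$ and all $T$,*
$$\|\hat v\|_T^2+\frac1{16\delta}\|e\|_T^2\le(1+3\delta)\|v\|_T^2.\tag{8}$$

*Proof.* Here $b=\delta/2$ and $r=-ke$. We omit the subscript $T$. By (2) and (7),
$$\|\hat v\|^2-\|v\|^2+2k\|e\|^2\le\|\hat\rho\|^2-\|\rho\|^2\le b\big(\|\hat\rho\|^2+\|\rho\|^2+\|\hat\rho\|\|e\|\big).$$
The right side is at most
$$\delta\big(\|\hat v\|^2+\|v\|^2\big)+(4bk+b)k\|e\|^2+b\|\hat v\|\|e\|.$$
Now $4bk+b\le1/2$ and $b\|\hat v\|\|e\|\le2\delta^3\|\hat v\|^2+k\|e\|^2/2$. Therefore
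$$(1-\delta-2\delta^3)\|\hat v\|^2+k\|e\|^2\le(1+\delta)\|v\|^2,$$
which implies (8) for $\delta\le1/4$. $\square$

### 4.2 The Small-Delay Test

**Theorem 1.** *Let $\Pi$ be a multiplier with $\Pi_{22}(\infty)\le0$. Consider the following statements.*

*(a) $\Pi$ is enforceable.*

*(b) There are $c,h_0>0$ such that $\Pi(j\omega)[e^{-j\omega h}]\ge cI$ for all $\omega\in\mathbb R$ and $h\in[0,h_0]$.*

*(c) $\Pi(j\omega)[1]>0$ for all $\omega\in\mathbb R$, and some $M>0$ satisfies*
$$\Pi(\infty)>\operatorname{diag}(M,-M).\tag{9}$$

*Then (b) and (c) are equivalent, and they imply (a) with zero defect. If $m\ne2$, or if $\Pi_{12}(\infty)$ is symmetric, all three are equivalent.*

*Proof.* **(b) implies (c).** Setting $h=0$ gives the first condition. Letting $\omega\to\infty$ with $e^{-j\omega h_0}=\lambda$ fixed gives $\Pi(\infty)[\lambda]>0$ for all $|\lambda|=1$. Lemma 1 gives (9), whose lower block shows that $M>-\Pi_{22}(\infty)\ge0$.

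**(c) implies (b) and (a).** Lemma 2, in the variables $(v,\epsilon)$, gives $\Lambda,c_1>0$ such that
$$\begin{bmatrix}v\\ \hat v\end{bmatrix}^*\Pi(j\omega)\begin{bmatrix}v\\ \hat v\end{bmatrix}-|v|_M^2+|\hat v|_M^2+\frac{\Lambda|\hat v-v|_M^2}{1+\omega^2}\ge2c_1|v|_M^2\tag{10}$$
for all $\omega,v,\hat v$. If $\hat v=e^{-j\omega h}v$, the two middle terms cancel and the fraction is at most $\Lambda h^2|v|_M^2$. This proves (b).

Next, apply Lemma 4 in the norm $|\cdot|_M$, with $\delta\le\min\{1/4,\ c_1/3,\ 1/(16\Lambda)\}$. Integrating (10) and using (8) gives
$$\sigma_\Pi(v,\hat v)\ge c_1\|v\|_M^2,\qquad\|e\|_M^2\le28\delta\|v\|_M^2.$$
Since $\delta$ can be arbitrarily small, (a) follows.

**(a) implies (c).** Let $c$ be as in Definition 2. By Lemma 1, it suffices to show that $\Pi(j\omega)[1]\ge cI$ for all $\omega$ and $\Pi(\infty)[\lambda]\ge cI$ for all $|\lambda|=1$.

Fix $g\le1$ and a trigger satisfying (3). Take $T$ so large that $\beta+1+\sqrt\tau\le g\sqrt T$. We use test signals with $|v|\le C$ that vanish on $[T,\infty)$. The constants below do not depend on $g$, the trigger or $T$. For such signals, $|\hat v|,|e|\le C$ and $\|e\|\le Cg\sqrt T$.

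Suppose that $\epsilon$ equals a constant $a$ on an interval $\mathcal I$. Integrating $a^\top(\dot e+e)=|a|^2$ gives $|a|^2|\mathcal I|\le C+|a||\mathcal I|^{1/2}\|e\|$, and hence
$$|a|^2|\mathcal I|\le Cg^2T.\tag{11}$$
After time $T$, the signal $\hat v=\epsilon$ is constant until the next event and zero thereafter. Its energy after $T$ is thus at most $Cg^2T$, so $\|\hat v\|\le C\sqrt T$. We also use the bound $\|\Pi(j\omega)-\Pi(\infty)\|\le C/|1+j\omega|$.

*Step 1: finite frequencies.* Fix $\omega_0\ne0$ and a unit vector $a\in\mathbb C^m$. Let $v$ be $\sqrt2\operatorname{Re}(ae^{j\omega_0t})$, multiplied by a piecewise linear cutoff that vanishes at $0$ and $T$ and equals one on $[1,T-1]$. Then
$$\|v\|^2=T+o(T),\qquad \sigma_\Pi(v,v)=T\,a^*\Pi(j\omega_0)[1]a+o(T).$$
Since $\epsilon(j\omega)=(1+j\omega)e(j\omega)$ and $\Pi_{22}(\infty)\le0$,
$$\begin{aligned}\sigma_\Pi(v,\hat v)-\sigma_\Pi(v,v)&=2\langle(\Pi_{21}+\Pi_{22})v,\epsilon\rangle+\langle\epsilon,\Pi_{22}\epsilon\rangle\\&\le C\|e\|\big(\|v\|+\|\dot v\|+\|\epsilon\|\big)\le CgT.\end{aligned}$$
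Insert this in (3), let $T\to\infty$, and then let $g\to0$. We obtain $\Pi(j\omega_0)[1]\ge cI$. By continuity this also holds at $\omega_0=0$ and at infinity.

*Step 2: infinite frequency, $m\ge3$.* Define the real quadratic form
$$q(v,\hat v)=\begin{bmatrix}v\\ \hat v\end{bmatrix}^\top\Pi(\infty)\begin{bmatrix}v\\ \hat v\end{bmatrix}-c|v|^2 .$$
Suppose that $a^*(\Pi(\infty)[\lambda]-cI)a=-q_0<0$ for some $a\in\mathbb C^m$ and $\lambda=e^{-j\varphi}$. After a small perturbation, $\lambda^2\ne1$ and the vectors $\operatorname{Re}a,\operatorname{Im}a$ span a plane. Let $a_\perp$ be a unit vector orthogonal to this plane.

The points $a_n=\sqrt2\operatorname{Re}(ae^{jn\varphi})$ satisfy, for some $q_1\in\mathbb C$,
$$q(a_{n+1},a_n)=-q_0+\operatorname{Re}(q_1e^{2jn\varphi})=-q_0+s_n-s_{n+1},\qquad s_n=\operatorname{Re}\frac{q_1e^{2jn\varphi}}{1-e^{2j\varphi}}.$$
A trigger could exploit the oscillating term by holding some of these points longer than others. To prevent this, we copy the term into the direction $a_\perp$, where tracking forces it to average out.

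Let $\vartheta>0$ be small, take $g=\vartheta^2$, and put $v_n=a_n+\vartheta s_na_\perp$. Construct $v$ on $[0,T)$ as follows. It starts at $v_1$. After the $n$th event it stays at $v_n$ for a time $\vartheta^2\tau$ and then switches to $v_{n+1}$. By causality this defines a signal, and its $n$th sample before $T$ is $v_n$.

Let $\mathcal E\subset[0,T)$ consist of these short intervals and the interval before the first event. By (11), $|\mathcal E|\le C\vartheta^2T$. On the rest of $[0,T)$ we have $(v,\hat v)=(v_{n+1},v_n)$, so
$$q(v,\hat v)=-q_0+\vartheta^{-1}a_\perp^\top\epsilon+O(\vartheta).\tag{12}$$
On $\mathcal E$, both $q$ and $\vartheta^{-1}a_\perp^\top\epsilon$ are bounded. Moreover,
$$\Big|\int_0^Ta_\perp^\top\epsilon\,dt\Big|\le|e(T)|+\sqrt T\|e\|\le C\vartheta^2T.$$
Including the tail after $T$, we obtain $\int_0^\infty q\,dt\le(-q_0+C\vartheta)T$.

It remains to bound the dynamic part of $\Pi$. Let $U$ be the linear map that sends each $a_n$ to $a_{n+1}$ and vanishes on the orthogonal complement of their plane. Then $I-U$ is invertible, and
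$$(I-U)\hat v=\epsilon+(v-U\hat v),\qquad \|v-U\hat v\|\le C\vartheta\sqrt T.$$
After filtering by $1/(s+1)$, both $\hat v$ and $v=\hat v-\epsilon$ therefore have norm at most $C\vartheta\sqrt T$. Hence $\Pi-\Pi(\infty)$ contributes at most $C\vartheta T$ to $\sigma_\Pi$. Altogether,
$$\sigma_\Pi(v,\hat v)+\beta-c\|v\|^2\le(-q_0+C\vartheta)T,$$
which contradicts (3) for small $\vartheta$.

*Step 3: symmetric $\Pi_{12}(\infty)$, including $m=1$.* On the unit circle, $\Pi(\infty)[\lambda]$ is now real and affine in $\operatorname{Re}\lambda$. Step 1 covers $\lambda=1$, so any violation yields one at $\lambda=-1$ with a real vector $a$. Repeat Step 2 with $a_n=(-1)^na$, $s_n=0$, $a_\perp=0$ and $U=-I$. $\square$

**Remark 1.** Without a dwell time, uniform positivity of $\Pi(j\omega)[1]$ is enough for (3). One samples whenever $|\epsilon|\ge\vartheta|v|+\exp(-t)$, with $\vartheta$ small. Thus (9) is exactly the additional requirement created by the dwell time. Condition (b) is close in spirit to the w-stability of Georgiou and Smith [17].

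**Remark 2.** The following constraints have symmetric cross terms, so Theorem 1 decides them for every $m$.

- For $W\in\mathcal{RH}_\infty$, the constraint $\|W\epsilon\|\le\|v\|$ is enforceable exactly when $\|W(\infty)\|<1/2$. In particular, $\|\epsilon\|\le a\|v\|$ requires $a>2$.
- The constraint $\langle v,\hat v\rangle+a\|v\|^2\ge0$ is enforceable exactly when $a>1$.
- The constraints $\|G_2^{-1}\epsilon\|\le\|G_1\hat v\|$ of [1], with $G_2^{-1}$ bounded on the imaginary axis and $\|G_1\|_\infty,\|G_2\|_\infty\le1$, are never enforceable. They have $\Pi_{11}(\infty)<0$, which contradicts (9).

**Algorithm 1.** Construction of a trigger for a multiplier satisfying (c).

*Step 1:* Solve the LMI (9) for $M>0$.

*Step 2:* Find $\Lambda,c_1>0$ satisfying (10), and choose $\delta\le\min\{1/4,\ c_1/3,\ 1/(16\Lambda)\}$.

*Step 3:* Run the filter (2) and set $k=1/(16\delta)$. After each event, wait for a time $\delta^3$. Then sample as soon as $|\hat v+ke|_M^2>(1+\delta/2)|v+ke|_M^2$.

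The same trigger applies to the two synchronous samplers of [1]. We take $v=(y,\ C_kx_k+D_ky)$ and $\hat v=(\hat y,\hat u)$, so that $u$ is sampled just after $\hat y$ is updated.

**Corollary 1.** *For additive or multiplicative uncertainty, if $\eta\|T_{zd}\|_\infty<1$, then the two-sampler loop tolerates $\eta$ under some trigger with a positive dwell time.*

*Proof.* Choose $\gamma>\|T_{zd}\|_\infty$ with $\gamma\eta<1$. With inputs $(d,\epsilon)$, the loop is a stable linear system with state $x=(x_p,x_k)$. At infinite frequency it reads $v=Dd$ and $z=E\hat v$, where $\|ED\|<\gamma$. For $M=E^\top E+\vartheta I$ with $\vartheta>0$ small, the form
$$\gamma^2|d|^2-|z|^2-|v|_M^2+|\hat v|_M^2$$
satisfies the hypotheses of Lemma 2 in the variables $(d,\epsilon)$.

Use the trigger of Lemma 4 with this $M$. The transfer matrix from $\epsilon$ to $v$ is strictly proper, so $\|v\|_T\le C(\|d\|_T+\|e\|_T+|x(0)|)$. For small $\delta$ and $d\in\mathcal L_2$, inequality (8) then bounds all signals by $C(\|d\|+|x(0)|)$. Lemma 2, Parseval's identity and (8) give, for small $\delta$,
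$$\gamma^2\|d\|^2-\|z\|^2\ge c\|d\|^2-3\delta\|v\|_M^2-C|x(0)|\big(\|d\|+|x(0)|\big)\ge-C|x(0)|^2 .$$
Truncating $d$ and using causality yields $\|z\|_T\le\gamma\|d\|_T+C|x(0)|$ for every signal $d$. Together with (4), this implies $d\in\mathcal L_2$. $\square$

## 5 The Cost of a Dwell Time

We now determine how much margin must be lost. This section uses the following assumption.

**Assumption 1.** The plant is SISO, its realization is minimal, and it has no imaginary-axis poles. The sum $p$ of its unstable poles is positive. The uncertainty is additive, and $|T_{zd}(j\omega)|=1/\eta_0$ for all $\omega$. Only $y$ is sampled, so $v=y$ and $z=\hat u=u$.

The constant-modulus condition holds for the controller that maximizes the additive robustness margin [18]. The trigger may also read the past of $u$, and no tracking property is required of it. Let $\eta^\star(\tau)$ be the supremum of the values $\eta$ tolerated under some trigger with dwell time $\tau$.

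**Theorem 2.** *Under Assumption 1, as $\tau\to0$,*
$$\eta^\star(\tau)=\eta_0\Big(1-(4p\tau)^{1/3}+o(\tau^{1/3})\Big).\tag{13}$$

### 5.1 A Worst-Case Signal

Lemma 3 allows $\hat\rho$ to carry about $1+2b$ times the energy of $\rho$. The next lemma shows that no trigger can improve on this factor to first order. Note that choosing $\rho$ amounts to choosing the signal $v=\rho-\zeta$.

**Lemma 5.** *Consider (5) for scalar signals, and let $0<\vartheta<1/10$. There are $b_\vartheta,C_\vartheta>0$ such that the following holds for $b\le b_\vartheta$. From any time $S$ on, $\rho$ can be generated by causal feedback so that $|\rho|\le\max\{1,|\hat\rho|\}$ and, for every trigger with dwell time $\tau$,*
$$\int_S^T(\hat\rho^2-\rho^2)\ge2b(1-6\vartheta)\int_S^T\max\{1,\hat\rho^2\}-\frac{C_\vartheta}{k^2}\int_S^Tr^2-\frac{C_\vartheta}k .\tag{14}$$
*Here $T>S$ is any time such that every event in $[S,T)$ precedes $T$ by at least $\tau$.*

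*Proof.* Rescale time so that $k=1$ and $\tau=b^2/4$. Throughout, $b$ is small relative to $\vartheta$. Put $b'=(1-4\vartheta)b$. For $\alpha\ge-1/2$, define
$$\begin{aligned}\phi(\alpha)&=\min\{1,(\alpha-1)_+/\vartheta\},& G(\alpha)&=\max\{1,\alpha\}\,(1-b'\phi(\alpha)),\\ \psi(\alpha)&=2(1-\alpha)_++b'(1-\phi(\alpha)),& \Psi(\alpha)&=\int_{-1/2}^\alpha\psi .\end{aligned}$$
Then $1\le G\le\max\{1,\alpha\}$, and $\Psi$ is bounded and nondecreasing.

The feedback has two modes.

- *On a dwell interval $[t_n,t_n+\tau)$ with $t_n\ge S$,* take $\rho=\hat\rho$ for a time $\vartheta\tau$, and then take $\rho=0$. In this mode put $\alpha=|\hat\rho|$.
- *At other times,* take $\rho=-\varsigma G(\alpha)$, where $\alpha=\varsigma\hat\rho$. The sign $\varsigma=\pm1$ is chosen at the start of the mode so that $\alpha\ge0$. It is reversed whenever $\alpha$ falls to $-1/2$.

An event samples the value offered in the second mode, so the resulting signal is right-continuous. Sign reversals cannot accumulate, and they increase $\Psi(\alpha)$. Since $\Psi$ is bounded, it suffices to bound $\int(\hat\rho^2-\rho^2)$ plus the increment of $\Psi(\alpha)$ from below.

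*Outside dwell intervals.* Here $\dot\alpha=\alpha+G+\varsigma r$, so
$$\hat\rho^2-\rho^2+\tfrac{d}{dt}\Psi(\alpha)\ge(\alpha+G)(\alpha-G+\psi)-\psi|r|.$$
If $\alpha\ge1$, then $\alpha+G\ge(2-b)\alpha$ and $\psi|r|\le b^2+r^2$. Also,
$$\alpha-G+\psi=b'(\alpha\phi+1-\phi)\ge b'\alpha/(1+\vartheta).$$
If $-1/2\le\alpha\le1$, the product equals $(1+\alpha)(1-\alpha+b')\ge2b'+(1-\alpha)/4$, while $\psi|r|\le(1-\alpha)/4+b^2+7r^2$. In both cases,
$$\hat\rho^2-\rho^2+\tfrac{d}{dt}\Psi(\alpha)\ge2b(1-6\vartheta)\max\{1,\hat\rho^2\}-7r^2 .$$

*At an event.* The value $\alpha$ is replaced by $G(\alpha)$. This can decrease $\Psi$ only if $1<\alpha\le(1+\vartheta)/(1-b)$. In that case $\alpha-G=b'\alpha\phi(\alpha)\le2b$, and $\psi\le b'(1-\phi(\alpha)+2b/\vartheta)$ on $[G,\alpha]$. Since $\phi(1-\phi)\le1/4$, the decrease is at most
$$b'^2\alpha\Big(\frac14+\frac{2b}\vartheta\Big)\le(1-4\vartheta)^2(1+2\vartheta)\tau\le(1-5\vartheta)\tau .$$

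*On the following dwell interval.* Let $\alpha_n\ge1$ be the initial value of $\alpha$. Let $R=\int|r|$ over the interval, so that $R^2\le\tau\int r^2$. Then $\alpha_n-R\le\alpha\le\exp(\tau)(\alpha_n+R)$. Consequently,
$$\int(\hat\rho^2-\rho^2)\ge(1-\vartheta)\tau(\alpha_n-R)_+^2\ge(1-2\vartheta)\tau\alpha_n^2-R^2/\vartheta,$$
$$2b\int\max\{1,\hat\rho^2\}\le\vartheta\tau\alpha_n^2+R^2 .$$
The function $\Psi$ decreases by at most $(2R+b)R\le\vartheta\tau+(2+1/\vartheta)R^2$. The event and its dwell interval together therefore contribute at least $2b\int\max\{1,\hat\rho^2\}-C_\vartheta\int r^2$.

Summing these estimates and restoring the time scale proves (14). $\square$

### 5.2 Proof of Theorem 2

**Step 1: removal of the all-pass factors.** Choose coordinates in which $A=\operatorname{diag}(A_s,A_u)$ and $C_p=[C_s\ \ \ell^\top]$, where $A_s$ and $-A_u$ are Hurwitz and
$$A_u+A_u^\top=\ell\ell^\top .$$
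This is possible because the observability Gramian of the unstable part, taken in reversed time, is positive definite. Taking traces gives $|\ell|^2=2p$.

Put $L=(0,\ell)$ and $F=A_u-\ell\ell^\top=-A_u^\top$. Then $A-LC_p$ is Hurwitz. Introduce two observers with zero initial state:
$$\begin{aligned}\dot{\bar x}&=A\bar x+Bu+L\nu,&\nu&=y-C_p\bar x,\\ \dot{\hat x}&=A\hat x+Bu+L\hat\nu,&\hat\nu&=\hat y-C_p\hat x.\end{aligned}$$
Their difference is $\hat x-\bar x=(0,\xi)$, where
$$\dot\xi=F\xi+\ell\epsilon=A_u\xi+\ell(\hat\nu-\nu),\qquad\hat\nu=\nu+\epsilon-\ell^\top\xi.\tag{15}$$

The state $\chi=(\hat x,x_k)$ is driven by $\hat\nu$ and has the state matrix of the stable analog loop. The transfer function from $\hat\nu$ to $u$ is $T_{zd}(s)\det(sI-F)/\det(sI-A_u)$, which has modulus $1/\eta_0$ on the imaginary axis. Hence
$$\eta_0\|u\|_T\le\|\hat\nu\|_T+C|\chi(0)|,\qquad \|\hat\nu\|_T^2\le\eta_0^2\|u\|_T^2+C|\chi(T)|^2,\tag{16}$$
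where the second inequality assumes $\chi(0)=0$.

Finally, $\tilde x=x_p-\bar x=(\tilde x_s,\tilde x_u)$ satisfies
$$\dot{\tilde x}_s=A_s\tilde x_s,\qquad\dot{\tilde x}_u=A_u\tilde x_u-\ell\nu,\qquad(d+C_s\tilde x_s)^2=\nu^2+\tfrac d{dt}|\tilde x_u|^2.\tag{17}$$
In particular, $\|\nu\|_T\le\|d\|_T+C|x_p(0)|$.

**Step 2: reduction to (5).** Fix a positive number $c_0\neq32$ and set
$$\mu=(c_0p\tau)^{1/3},\qquad\kappa=1/\mu,\qquad J=\hat\nu^2-(1+\mu)\nu^2.$$
We choose $\vartheta$ small depending on $c_0$, and then $\tau$ small depending on $\vartheta$. The constants $C$ do not depend on $\vartheta$ or $\tau$.

Let $X_1>0$ solve $F^\top X_1+X_1F=-I$, and let $X$ be one of $X_\pm=I\pm\vartheta X_1$. Then $F^\top X+XF=-\ell\ell^\top\mp\vartheta I$. Take the offset
$$\zeta=-C_p\hat x+\kappa\ell^\top X\xi,\qquad\text{so that}\qquad\hat\rho=\hat\nu+\kappa\ell^\top X\xi .$$
It satisfies (5) with $k=\kappa\ell^\top X\ell=2p\kappa(1+O(\vartheta))$ and $r=-C_p\dot{\hat x}+\kappa\ell^\top XF\xi$. Therefore
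$$2b=\mu\sqrt{32/c_0}\,\big(1+O(\vartheta)\big).\tag{18}$$
Since $\chi$ is the state of a stable system driven by $\hat\nu$, on any interval $[S,T]$ we have
$$k^{-2}\int r^2\le C\Big(\mu^2\int\hat\rho^2+\int|\xi|^2+|\chi(S)|^2\Big).\tag{19}$$

Expanding with (15) gives the identity
$$J+\kappa\tfrac d{dt}(\xi^\top X\xi)=\hat\rho^2-\rho^2-\mu(\nu+\kappa\ell^\top\xi)^2+(\ell^\top\xi)^2\mp\vartheta\kappa|\xi|^2 .$$
The difference $\nu+\kappa\ell^\top\xi-\rho=\ell^\top\xi+\kappa\ell^\top(I-X)\xi$ has magnitude at most $C\vartheta\kappa|\xi|$ when $\mu\le\vartheta$. Young's inequality now yields
$$J+\kappa\tfrac d{dt}(\xi^\top X_+\xi)\le\hat\rho^2-\rho^2-(1-C\vartheta)\mu\rho^2-\tfrac12\vartheta\kappa|\xi|^2\tag{20}$$
for $X=X_+$, and
$$J+\kappa\tfrac d{dt}(\xi^\top X_-\xi)\ge\hat\rho^2-\rho^2-(1+C\vartheta)\mu\rho^2+\tfrac12\vartheta\kappa|\xi|^2\tag{21}$$
for $X=X_-$.

**Step 3: achievability.** Let $c_0>32$, and use rule (6) with $X=X_+$. Below, "const" denotes a quantity independent of $T$. By (7) and (19),
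$$\|\hat\rho\|_T^2\le(1+2b+C\mu^2)\|\rho\|_T^2+C\|\xi\|_T^2+\text{const}.$$
By (18), $2b+C\mu^2\le(1-C\vartheta)\mu$. Integrating (20) therefore gives
$$\|\hat\nu\|_T^2+\tfrac14\vartheta\kappa\|\xi\|_T^2\le(1+\mu)\|\nu\|_T^2+\text{const}.$$
Step 1 turns this into $\eta_0\|u\|_T\le\sqrt{1+\mu}\,\|d\|_T+\text{const}$.

If $\eta<\eta_0/\sqrt{1+\mu}$, condition (4) implies $u,d\in\mathcal L_2$. Then $\nu,\hat\nu,\xi,\chi\in\mathcal L_2$. Also $\tilde x\in\mathcal L_2$, since $\dot{\tilde x}=(A-LC_p)\tilde x-Ld$. All signals in (1) are linear combinations of these, so the loop tolerates $\eta$.

**Step 4: converse.** Let $c_0<32$ and $X=X_-$. Fix any trigger with dwell time $\tau$, and let $x_k(0)=0$. The trigger, the controller and the observers are then driven by $y$ alone. We construct $y$ in rounds and define $x_p$ and $d$ afterwards.

A round starts at a time $S$ at which the left limits of $|\xi|$, $|\chi|$ and $|\hat\nu|$ are at most one. The first round starts at $S=0$.

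*First part of a round.* Apply the feedback of Lemma 5 for a fixed duration $T_0$, and continue to the end of any dwell interval then in progress. Call the final time $T_1$. By (18), $2b(1-6\vartheta)$ exceeds $(1+C\vartheta)\mu$ by a fixed positive multiple of $\mu$. For small $\tau$, this surplus and the last term of (21) absorb the integrals in (19). Since $0<X_-\le I$, inequalities (14) and (21) give
$$\int_S^{T_1}J+\kappa|\xi(T_1)|^2\ge c_2T_0-C_2.\tag{22}$$
The constants $c_2,C_2>0$ do not depend on $T_0$ or on the round.

*Second part of a round.* This part recovers the terminal term in (22). Let $\xi_0(t)=\exp(F(t-T_1))\xi(T_1)$, and choose $y$ so that $\nu=-\kappa\ell^\top\xi_0$. By (15), $\frac d{dt}(\xi_0^\top\xi)=(\ell^\top\xi_0)(\hat\nu-\nu)$. It follows that
$$J+2(\kappa+1)\tfrac d{dt}(\xi_0^\top\xi)=\big(\hat\nu+(\kappa+1)\ell^\top\xi_0\big)^2-(\kappa+1)(\ell^\top\xi_0)^2 .$$
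End the round at a time $S'>T_1$ at which the left limits of $|\xi_0|$, $|\xi|$, $|\chi|$ and $|\hat\nu|$ are at most one. If there is no such time, continue this part forever.

Since $\int_{T_1}^\infty(\ell^\top\xi_0)^2=|\xi(T_1)|^2$, a completed second part gives
$$\int_{T_1}^{S'}J\ge(\kappa+1)\big(|\xi(T_1)|^2-2\big).$$
By (22), we can fix $T_0\ge1$ so that $\int J\ge1$ over every completed round.

*The resulting trajectory.* If infinitely many rounds are completed, then $\hat\nu\notin\mathcal L_2$. If some round never ends, then $(\xi,\chi,\hat\nu)\notin\mathcal L_2$. The observers are stable filters of $y$, $\hat y$ and $u$. In both cases, therefore, some signal of the loop is not in $\mathcal L_2$.

It remains to verify (4). During the first part of a round, $(\chi,\xi,\hat\rho)$ obeys a linear equation with input $|\rho|\le\max\{1,|\hat\rho|\}$, and events do not increase this maximum. Gronwall's inequality bounds these variables uniformly over the rounds. During the second part, $\nu$ decays exponentially. Thus $\nu$ is bounded, and its energy per round is uniformly bounded.

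Define
$$\tilde x_s=0,\qquad\tilde x_u(t)=\int_t^\infty\exp(A_u(t-s))\,\ell\,\nu(s)\,ds,$$
and put $x_p=\bar x+\tilde x$ and $d=y-C_px_p$. These signals solve (1), and $\tilde x_u$ is bounded. Given $T$, let $S$ be the start of the round containing $T$. Using (17), $\int_0^SJ\ge0$ and (16), in that order, we find
$$\|d\|_T^2\le\|\nu\|_S^2+\text{const}\le\frac{\|\hat\nu\|_S^2}{1+\mu}+\text{const}\le\frac{\eta_0^2}{1+\mu}\|u\|_T^2+\text{const}.$$
Hence no trigger tolerates $\eta_0/\sqrt{1+\mu}$.

Finally, $(1+\mu)^{-1/2}=1-(c_0p\tau/8)^{1/3}+O(\tau^{2/3})$. Letting $c_0$ approach $32$ from both sides proves (13). $\square$

**Remark 3.** Step 3 protects in particular against linear time-invariant uncertainties. Step 4 uses the full class (4), so the converse is not claimed for the time-invariant subclass. The controller is fixed in both directions, and the optimization is over triggers.

## 6 Example

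The plant in the simulation study of [1] has the transfer function
$$P_0(s)=\frac{7s+106.45}{s^2-1.3s-130.61}.$$
Its unstable pole is $p\approx12.10$, with residue approximately $8.35$. The optimal analog margin is the residue divided by $2p$ [18], so $\eta_0\approx0.345$. For the optimal controller with a sampled sensor, Theorem 2 gives a relative loss whose leading term is about $3.64\,\tau^{1/3}$. This term is about $8\%$ at $\tau=10^{-5}$. Halving it requires a dwell time eight times shorter.

## 7 Conclusion

For multipliers with $\Pi_{22}(\infty)\le0$ and triggers that track at low frequencies, the IQCs enforceable with a dwell time are those satisfied by small delays. Necessity remains open for two channels with a nonsymmetric cross term. For SISO loops satisfying Assumption 1, a dwell time $\tau$ costs asymptotically the fraction $(4p\tau)^{1/3}$ of the margin against gain-bounded uncertainties. An explicit trigger attains any larger leading coefficient, and no causal trigger attains a smaller one.

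Natural next questions are the cost when the controller is redesigned for each $\tau$, and the corresponding law for multivariable plants.
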